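# BRANCHED CONJUGATE FLOWS: EXACTLY AUTONOMOUS, INTEGRATION-FREE NETWORKS ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned model of an autonomous system is usually either a vector field, which is time-invariant but must be integrated numerically, or a flow map, which needs no solver but obeys the group law only approximately. Conjugating a solvable reference flow achieves both properties, at the price of inheriting its phase portrait. We prove that this trade-off is unnecessary. In every dimension $d\ge2$, every $C^r$ vector field on a ball can be approximated in $C^r$ by an autonomous field whose *exact* flow, as a function of state and elapsed time, is a finite feedforward network. The network covers a time window, and longer horizons follow by composition with no discretization error. For smooth fields with nonresonant equilibria, the depth and the window do not depend on the accuracy $\varepsilon$, the size is $O(\varepsilon^{-\alpha})$ for any prescribed $\alpha>0$, and autonomy is exact on an open set of trainable weights. In particular, there are exactly solvable Lorenz attractors. Standard architectures cannot do this: a nontrivial exactly autonomous ReLU network has no equilibrium, and one built from the usual analytic activations and Fourier time features has no horseshoe.

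## 1 INTRODUCTION

An autonomous system

$$\dot x(t)=f(x(t)),\qquad x(t)\in\mathbb R^d,\tag{1}$$

can be described by its vector field $f$ or by its flow $\varphi^f_t$. For the field, time-invariance means that $t$ is not an input. For a candidate flow map $F$ on $[-t_0,t_0]\times\mathcal B$, where $\mathcal B$ is a closed ball, it means that

$$F(0,x)=x,\qquad F(t,F(t',x))=F(t+t',x)\tag{2}$$

whenever both sides are defined. The first constraint is free. The second is a nonlinear functional equation.

This asymmetry shapes current methods. Neural ODEs (NODE) learn the field and run a solver in both training and prediction (Chen et al., 2018). Neural flows (NFLOW) learn $F$ and need no solver, but only penalize violations of equation 2 (Biloš et al., 2021). Neural Autonomous Differential Equations (NADE) regress the field on spline derivatives (Anonymous, 2027). The authors of NADE set flow maps aside because autonomy is hard to impose on them, and as a result their model still needs a solver for every rollout.

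This leaves a basic question. Can one model class be (i) exactly autonomous, (ii) integration-free at inference as well as in training, and (iii) universal, including for multistable and chaotic dynamics? Ordinary approximation theorems do not help, because an approximation of a flow almost never satisfies equation 2. The question is really whether differential equations that can be solved in closed form are dense among all differential equations. We show that they are, if closed forms may be piecewise.

### 1.1 Our approach and contributions

Our construction, which we call a *Branched Conjugate Flow* (BCF), starts from the fact that a change of variables turns a solvable flow into another solvable flow. A single-valued change of variables cannot alter the phase portrait. A multivalued one can, and it still defines an autonomous system if its branches differ by symmetries of the old flow. We build such changes of variables inside small flow boxes, using layers with closed-form inverses.

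The main difficulty is that each modification distorts the boxes needed for the next one, so the process could stall long before it reaches the target. We show that every sufficiently small perturbation, measured relative to the local speed, can be absorbed, with a threshold that depends only on $d$. A homotopy argument then reaches the target in finitely many steps.

Our contributions are:

1. an exact representation of every smooth flow with nonresonant equilibria by finitely many single-coordinate layers, which stays autonomous when the layers are perturbed (Theorem 4.1).
2. networks that are exact autonomous flows, of bounded depth and size $O(\varepsilon^{-\alpha})$ (Theorem 4.2), and hence universality with no assumption on the dynamics (Corollary 4.3).
3. impossibility results for ReLU networks and for the usual analytic networks, whatever their size (Theorem 4.5).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 applies them to the core NADE benchmarks, and Section 6 discusses limitations. The proofs of the results in Section 4 are in Appendix A.

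## 2 Background and Related Work

**Field-based models.** NODE and NADE are autonomous and universal, but their predictions come from a numerical integrator. Backward error analysis interprets the integrator as the flow of a modified field. In general that field depends on the step size and exists only as a divergent series (Hairer et al., 2006). For a BCF, a single field accounts exactly for all step sizes in a fixed window.

**Flow-map models.** NFLOW and Deep-OSG (Chen & Wu, 2023) promote equation 2 through the loss. Theorem 4.5 shows that, for common architectures, this penalty cannot vanish exactly while equilibria or chaos are retained.

**Conjugate flows.** The closest work writes $F(t,\cdot)=H^{-1}\circ\psi_t\circ H$, with $H$ an invertible network. Bizzi et al. (2024) take $\psi$ affine. Their universality theorem concerns a system with added dimensions, and its projection to the observed state need not satisfy equation 2. He (2026) uses a larger family of explicitly integrable references. In both cases the model has all the conjugacy invariants of its reference. Exact linear embeddings are ruled out in every dimension for systems with several attractors (Kvalheim & Arathoon, 2023; Liu et al., 2025). To our knowledge, no earlier class has properties (i)–(iii) on the original state space.

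**Wider related work.** Particular solvable chaotic hybrid oscillators are known (Corron et al., 2010). Flows that are o-minimally definable for all times were studied by Nicolaescu (2010). Our proofs borrow several ideas. Surgery inside a flow box goes back to the plugs of Wilson (1966), and the conjugacy we use there is a wave operator (Nelson, 1969). Factorization into single-coordinate maps is classical and was used for invertible networks by Teshima et al. (2020). Our invertible layers are a high-order counterpart of the $C^1$ splines of Durkan et al. (2019).

## 3 Branched Conjugate Flows for Time-Invariant Dynamics

Throughout, $d\ge2$ and smooth means $C^\infty$. We write $\Theta_*v$ and $\Theta^*v$ for the push-forward and pull-back of a field $v$, and $B(a,\rho)$ for an open ball.

### 3.1 Networks, Blocks and Words

A *network* is a finite acyclic computation graph. Its nodes are affine combinations, products, quotients, and the activations ReLU, $\exp$, $\log$ and $\sin$. On the stated domain, denominators must be nonzero and arguments of $\log$ positive. *Size* counts edges, and *depth* is the length of the longest path. An *elementary* map is a real-analytic map that is computed near each point by a network without ReLU nodes. An *elementary diffeomorphism* also has an elementary inverse.

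Write points as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and fix $k\ge2$. A *block* in direction $e_i$ is a $C^k$ diffeomorphism $E(x)=x+p(x)e_i$ of $\mathbb R^d$ such that

$$p=0\ \text{ on }\{s\le-3\}\cup\{|y|\ge3\},\qquad \partial_sp=0\ \text{ on }\{s\ge3\}.\tag{3}$$

It is a *base block* if it is smooth and satisfies equation 3 with $3$ replaced by a smaller positive number.

Let $P^*$ be a finite tuple of base blocks, and let $P$ range over tuples of blocks in the same directions. Objects that depend on $P$ are understood locally. On each compact subset of their domain, they need only be defined, and identities between them need only hold, for $P$ in some $C^1$-neighbourhood of $P^*$. We omit the subscript when $P=P^*$.

A *word* is a finite composition of fixed elementary diffeomorphisms, entries of $P$, and their inverses. A *word chart* on an open set $V$ is a family of maps $\Theta_P$ that is given by one word near each point of $V$, and for which $\Theta=\Theta_{P^*}$ is injective. Words depend $C^1$-continuously on $P$, and embeddings are $C^1$-stable on compact sets. Hence inverses and compositions of word charts are word charts.

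### 3.2 Autonomy by Construction

A *model field* $\ell$ is either the constant field $e_1$ or a linear field $Ax$, where $A$ is diagonalizable over $\mathbb C$ and has no eigenvalue on the imaginary axis. Its flow is elementary.

**Definition 3.1.** A *presentation* of a smooth field $v$ on an open set $U$ consists of a tuple $P^*$ and a family of fields $v_P$ on $U$ with $v_{P^*}=v$. We require that every point of $U$ lie in the image of a word chart with $(\Theta_P)_*\ell=v_P$ for some model field $\ell$.

Different charts must produce the same field on their overlap for *every* $P$ near $P^*$. This requirement is what allows the blocks to be trained or approximated without losing autonomy.

Equation 3 is designed to meet it. A composition $\Omega$ of blocks is the identity upstream and on the sides of a tube, and far downstream it commutes with translation. So $\Omega_*e_1$ differs from $e_1$ only on a compact set, even though $\Omega$ need not return to the identity. The field $\Omega_*e_1$ can therefore be planted in a flow box of an existing system. The new flow is locally conjugate to the old one, but an orbit that returns to the box does so on a different branch of the conjugacy.

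### 3.3 Inference with BCF

Suppose $v$ has a presentation near $\mathcal B$. By compactness there are $t_0>0$, a neighbourhood $\mathcal U$ of $P^*$, and finitely many closed boxes $R_a$ whose interiors cover $\mathcal B$, such that

$$\varphi^{v_P}_t(x)=F_{a,P}(t,x):=\Theta_{a,P}\circ\varphi^{\ell_a}_t\circ\Theta_{a,P}^{-1}(x),\qquad P\in\mathcal U,\ |t|\le t_0,\ x\in R_a,$$

where each $\Theta_{a,P}$ is a single word. Let $\pi_a$ clamp each coordinate to $R_a$, and let $\psi_a$ be the sup-norm distance to the complement of $R_a$. Both are ReLU networks. The BCF is

$$F_P(t,x)=\frac{\sum_a\psi_a(x)\,F_{a,P}(t,\pi_ax)}{\sum_a\psi_a(x)}.\tag{4}$$

All branches with nonzero weight return the same value, so $F_P(t,x)=\varphi_t^{v_P}(x)$ on $[-t_0,t_0]\times\mathcal B$. The same formula shows that a function on a compact set is a network as soon as it is one near each point.

A rollout applies $F_P$ repeatedly with arbitrary steps in $[-t_0,t_0]$. While the iterates stay in $\mathcal B$, they lie exactly on one orbit of $v_P$, and the endpoint depends only on the sum of the steps.

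## 4 Theoretical Analysis

Call an equilibrium $p$ of $f$ *nonresonant* if $Df(p)$ is diagonalizable over $\mathbb C$ and its eigenvalues satisfy no relation $\lambda_j=\sum_im_i\lambda_i$ with integers $m_i\ge0$ and $\sum_im_i\ge2$. Such an equilibrium is hyperbolic, and hence isolated. Nothing will be assumed about periodic orbits, attractors or recurrence.

**Theorem 4.1 (Exact representation).** *Let $f$ be smooth near a closed ball $\mathcal B$, and suppose that all its equilibria in $\mathcal B$ are nonresonant. Then $f$ has a presentation on a neighbourhood of $\mathcal B$.*

No accuracy parameter appears here, so the arrangement of the layers is fixed once and for all. Replacing each block by an explicitly invertible network gives our main result.

**Theorem 4.2 (Exact autonomy at bounded depth).** *Let $f$ be as in Theorem 4.1, let $r\ge1$ be an integer, and let $\alpha>0$. There are $t_0>0$ and $L,C<\infty$ with the following property. For each $\varepsilon\in(0,1)$ there is a network $F_\theta(t,x)$ of depth at most $L$ and size at most $C\varepsilon^{-\alpha}$, with trainable weights $\theta$ ranging over an open set, such that:*

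*(a) for every $\theta$ there is a $C^r$ field $f_\theta$ near $\mathcal B$ with*

$$F_\theta(t,x)=\varphi_t^{f_\theta}(x)\qquad\text{for all }|t|\le t_0,\ x\in\mathcal B;$$

*(b) for some $\theta$, $\|f_\theta-f\|_{C^r(\mathcal B)}\le\varepsilon$.*

Unlike the step size of a solver, $t_0$ does not shrink with $\varepsilon$. Accuracy is gained through width alone.

**Corollary 4.3 (Universality).** *For every $C^r$ field $f$ near $\mathcal B$ and every $\varepsilon>0$, there is a $C^r$ field $g$ near $\mathcal B$ with $\|g-f\|_{C^r(\mathcal B)}\le\varepsilon$ whose flow is a network on $[-t_0,t_0]\times\mathcal B$ for some $t_0>0$.*

Consequently, every dynamical behaviour in $\mathcal B$ that persists under $C^r$-small perturbations occurs in an exactly solvable system. The architecture is also not tied to a single target.

**Proposition 4.4 (One architecture for nearby fields).** *Fix any neighbourhood $\mathcal N$ of the equilibria of $f$. The networks in Theorem 4.2 can be chosen so that they also approximate every smooth field $\tilde f$ that equals $f$ on $\mathcal N$ and is sufficiently $C^1$-close to $f$ on a fixed neighbourhood of $\mathcal B$. For small $\varepsilon$, the $C^r(\mathcal B)$ error is at most $C(\tilde f)\,\varepsilon$.*

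Our networks mix piecewise-linear and analytic nodes. Neither of the two standard kinds of network suffices alone.

**Theorem 4.5 (Obstructions).** *Suppose $F$ satisfies equation 2 on $[-t_0,t_0]\times\mathcal B$.*

*(a) Suppose $F$ uses only affine and ReLU nodes. If some interior point of $\mathcal B$ is fixed for all $t$, then $F(t,x)\equiv x$.*

*(b) Suppose $F(t,x)=G(t,\sin\omega t,\cos\omega t,x)$, where $\omega$ is a finite vector of frequencies and $G$ is built from affine maps, products, $\exp$, $\tanh$, sigmoid, softplus, SiLU and GELU. Then $F$ is a flow on all of $\mathbb R^d$, and it has only $O(T)$ hyperbolic periodic orbits of period at most $T$. Hence, if $f$ has a hyperbolic periodic orbit with a transverse homoclinic orbit in the interior of $\mathcal B$, there is $\varepsilon_0(f)>0$ such that every such $F$ satisfies*

$$\|\partial_tF(0,\cdot)-f\|_{C^1(\mathcal B)}\ge\varepsilon_0(f).$$

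## 5 Benchmark Systems

We check the hypotheses for the four core systems of Anonymous (2027), at the parameter values used there.

### 5.1 Bistable Dynamics

The Duffing oscillator with damping $0.2$ has a saddle with eigenvalues $(-1\pm\sqrt{101})/10$ and two foci with eigenvalues $(-1\pm i\sqrt{199})/10$. Comparing rational parts, respectively real parts, forces $m_1+m_2=1$ in any relation. So Theorem 4.2 applies, and for small $\varepsilon$ the exact flow keeps both sinks. No flow conjugate to an affine flow can do this. By Theorem 4.5(a), neither can an exactly autonomous ReLU network.

### 5.2 Periodic Systems

The Van der Pol oscillator with $\mu=1$ has one equilibrium, with eigenvalues $(1\pm i\sqrt3)/2$. It is nonresonant by the same comparison, and the attracting cycle persists in the approximation. The Lotka–Volterra system has a centre, which is resonant. Only Corollary 4.3 applies to it, and the approximating orbits need not be closed.

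### 5.3 Chaotic Dynamics

Consider the Lorenz system with parameters $(10,28,8/3)$. A resonance gives $\sum_in_i\lambda_i=0$ with integers $n_i\ge-1$, not all zero and at most one negative.

At the origin the eigenvalues are $(-11\pm\sqrt{1201})/2$ and $-8/3$. Thus $n_1=n_2\ge0$ and $33n_1+8n_3=0$, which forces $n=0$.

At the other two equilibria the eigenvalues solve $3\lambda^3+41\lambda^2+304\lambda+4320=0$. The only real root $\lambda_3$ lies strictly between $-14$ and $-41/3$, so it is irrational by the rational root test. Imaginary parts give $n_1=n_2$. Then $(n_3-n_1)\lambda_3=41n_1/3$, and again $n=0$.

The Lorenz field points strictly into a large ellipsoid and has a robust strange attractor (Tucker, 2002). Take $\mathcal B$ to contain this ellipsoid. For small $\varepsilon$, Theorem 4.2 gives a network whose rollouts from the ellipsoid are exact orbits, for all positive times, of a system with a Lorenz attractor. That attractor contains transverse homoclinic orbits (Araújo & Pacifico, 2010), so the networks of Theorem 4.5(b) cannot achieve this at any size.

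## 6 Discussion and Limitations

Exact autonomy, freedom from numerical integration, and universality are compatible. A BCF provides its field $\partial_tF_\theta(0,\cdot)$ and its flow from the same weights. It can therefore be fitted to spline derivatives, as in NADE, or to pairs of observed states, and then rolled out with no solver at either stage.

**Limitations.** These are representation and approximation theorems in exact arithmetic. We run no experiments and do not analyse training. The constants depend on the target, the ball, $r$ and $\alpha$, and the proof makes them very large, so we claim no practical speed-up over Runge–Kutta. The arrangement of the layers is built from a field. Proposition 4.4 allows this to be a pilot estimate, but it covers corrections only away from the equilibria.

A horizon $T$ takes $\lceil T/t_0\rceil$ passes through the network. Some dependence on $T$ is unavoidable for networks whose sines have bounded arguments. The count in Appendix A.6 uses only o-minimality, so no single such network equals a flow with a horseshoe for all times.

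## A Mathematical Proofs

We call a field *presentable* if it has a presentation.

### A.1 Preliminaries

**Lemma A.1 (Factorization).** *(a) Let $G$ be a smooth map of $\mathbb R^d$ that is the identity on $\{s\le-2\}\cup\{|y|\ge2\}$, with $G-\mathrm{id}$ independent of $s$ on $\{s\ge2\}$. If $\|G-\mathrm{id}\|_{C^1}$ is small, then $G=E_d\circ\dots\circ E_1$, where $E_i$ is a base block in direction $e_i$ and $\|E_i-\mathrm{id}\|_{C^1}=O(\|G-\mathrm{id}\|_{C^1})$.*

*(b) Every smooth embedding $H$ of a closed $d$-ball in $\mathbb R^d$ is the restriction of a composition of affine maps and base blocks.*

*Proof.* (a) The maps $G^{(i)}=(G_1,\dots,G_i,x_{i+1},\dots,x_d)$ are $C^1$-close to the identity, so they are diffeomorphisms. They satisfy the same conditions as $G$. The map $E_i=G^{(i)}\circ(G^{(i-1)})^{-1}$ changes only coordinate $i$, and it satisfies equation 3 with $5/2$ in place of $3$.

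(b) After affine changes, the ball is centred at $0$, $H(0)=0$ and $DH(0)=I$. Then $H(\lambda x)/\lambda$, for $0\le\lambda\le1$, is a smooth path of embeddings from the inclusion to $H$. By isotopy extension (Hirsch, 1976, Chapter 8), it is the restriction of a compactly supported smooth isotopy $G_\lambda$ with $G_0=\mathrm{id}$. Conjugate by a dilation to put the support in $B(0,2)$. Then apply (a) to $G_{\lambda'}\circ G_\lambda^{-1}$ along a fine subdivision of $[0,1]$. □

**Lemma A.2 (Straightening).** *If $Ax$ is a model field and $\xi\ne0$, there is an elementary diffeomorphism $\kappa$ near $0$ with $\kappa(0)=\xi$ and $\kappa_*e_1=Ax$.*

*Proof.* Choose linear coordinates $z_j\in\mathbb R$ or $\mathbb C$ with $\dot z_j=\lambda_jz_j$ and $z_1(\xi)\ne0$. Near $\xi$, the hypersurface $\{|z_1|=|z_1(\xi)|\}$ has a rational parametrization $\sigma$ with rational inverse and $\sigma(0)=\xi$. In the complex case this comes from stereographic projection. Put $\kappa(s,y)=e^{sA}\sigma(y)$. Its inverse is

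$$s=\frac{\log|z_1/z_1(\xi)|}{\operatorname{Re}\lambda_1},\qquad y=\sigma^{-1}(e^{-sA}x).\qquad\square$$

We will use the following facts about a presentable field $v$.

- By Lemma A.2, we may take $\ell=e_1$ at every point where $v\ne0$.
- Nonzero constant multiples of $v$, and pull-backs of $v$ by word charts, are presentable.
- If an orbit segment from $x$ of duration $t$ lies in $U$, then $\varphi^{v_P}_t$ is a word near $x$. To see this, split the segment into short pieces and use that the time maps of model fields are affine.

### A.2 Perturbations with a Uniform Threshold

The essential point of the next result is that $\eta$ does not depend on the presentation.

**Proposition A.3.** *There is $\eta=\eta(d)>0$ with the following property. Let $v$ be presentable on $U$. Let $w$ be smooth, supported in a compact set $K\subset U\cap\{v\ne0\}$, and satisfy $|w|\le\eta|v|$ pointwise. Then $v+w$ is presentable on $U$.*

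*Proof.* Put $M=57^d$, $\gamma=1/(1000M)$ and $\eta=\gamma/3$. For small $\delta>0$, let $a_1,\dots,a_n$ be a maximal $\delta/2$-separated subset of $K$. By volume comparison, any ball of radius $14\delta$ contains at most $M$ of these points. Choose smooth functions $\chi_i\ge0$, compactly supported in $B(a_i,\delta)$, with sum $1$ on $K$. Set

$$v_i=v+(\chi_1+\dots+\chi_i)w.$$

By *frame $j$* we mean the coordinates $x=a_j+\delta O_jz$ with time unit $\delta/|v(a_j)|$, where $O_j$ is orthogonal and $O_je_1=v(a_j)/|v(a_j)|$. Take $\delta$ so small that $B(a_j,100\delta)\subset U$ and $|v-v(a_j)|\le\frac\gamma3|v(a_j)|$ on this ball. Then, in frame $j$,

$$|v+\vartheta w-e_1|\le\gamma\quad\text{on }B(0,100),\quad\text{for all }0\le\vartheta\le1.\tag{5}$$

Let $Q=\{|s|<4,\ |y|<4\}$. We prove the following statement by induction on $i$.

**(H$_i$)** The field $v_i$ has a presentation. For each $j>i$ there is a word chart $\Theta^j_P$ on $Q$ which, in frame $j$, carries $e_1$ to $(v_i)_P$ and satisfies

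$$\sup_Q|\Theta^j-\mathrm{id}|\le\tfrac1{20}+48\gamma\,\#\{l\le i:|a_l-a_j|<14\delta\}.\tag{6}$$

The right side is always less than $1/10$, and (H$_n$) is the proposition.

For (H$_0$), cover $K$ by the images of compact subsets of the domains of finitely many word charts with $\ell=e_1$. If $a_j=\Theta(b)$ with $b$ in one of these subsets, put

$$\Theta^j_P(z)=\Theta_P\big(b+\delta\,D\Theta(b)^{-1}O_jz\big).$$

In frame $j$, this chart carries $e_1$ to $v_P$ and equals $z+O(\delta)$ at $P^*$, uniformly in $j$. So equation 6 holds for small $\delta$.

Now assume (H$_{i-1}$) and work in frame $i$. Write $u=v_{i-1}$, $w_i=\chi_iw$ and $\Theta=\Theta^i$.

*Step 1: lengthen the chart.* On $\widehat Q=\{|s|<30,\ |y|<4\}$ define

$$\Theta_P(s,y)=\varphi_s^{u_P}(\Theta_P(0,y)).$$

This extends the given chart, carries $e_1$ to $u_P$, and is locally a word. By equations 5 and 6, $|\Theta-\mathrm{id}|\le1/5$ on $\widehat Q$.

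Suppose $\Theta(s,y)=\Theta(s',y')$. Then $|s-s'|\le2/5$, and flowing back gives $\Theta(s-s',y)=\Theta(0,y')$. Injectivity on $Q$ yields $(s,y)=(s',y')$. So $\Theta_P$ is a word chart on $\widehat Q$.

By Brouwer's theorem and equation 6, every point of $B(0,1)$ has a preimage in $B(0,1.1)$. Hence $\Theta^*w_i$, extended by zero, is a smooth field on $\mathbb R^d$ supported in $B(0,1.1)$.

*Step 2: conjugate inside the chart.* For $0\le\lambda\le1$ let

$$X_\lambda=e_1+\lambda\Theta^*w_i,\qquad\Omega_\lambda(s,y)=\varphi^{X_\lambda}_{s+2}(-2,y).$$

The map $\Theta$ carries $X_\lambda$ to $u+\lambda w_i$, whose first component is at least $1-\gamma$. So every orbit of $X_\lambda$ leaves the closure of $B(0,1.1)$ in both time directions. Outside this convex set orbits are straight lines, so they do not return. Every orbit therefore crosses $\{s=-2\}$ exactly once, transversally.

It follows that $\Omega_\lambda$ is a smooth path of diffeomorphisms with $\Omega_0=\mathrm{id}$ and $(\Omega_\lambda)_*e_1=X_\lambda$. Each is the identity on $\{s\le-2\}\cup\{|y|\ge2\}$.

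For $|y|<2$ and $-2\le s\le25$, compare the orbits of $u$ and $u+\lambda w_i$ starting from $\Theta(-2,y)$. Equation 5 and $|\Theta-\mathrm{id}|\le1/5$ give

$$|\Theta(\Omega_\lambda(s,y))-\Theta(s,y)|\le2\gamma(s+2),\qquad|\Omega_\lambda(s,y)-(s,y)|<\tfrac12.\tag{7}$$

These bounds hold as long as the $X_\lambda$-orbit stays in $\widehat Q$, and the second shows that it does. For $s\ge2$ the orbit has passed the support of $\Theta^*w_i$, so $\Omega_\lambda-\mathrm{id}$ is independent of $s$ there. Thus the second bound holds on all of $\mathbb R^d$.

For nearby $\lambda,\lambda'$, the map $\Omega_{\lambda'}\circ\Omega_\lambda^{-1}$ is $C^1$-close to the identity and conjugates $X_\lambda$ to $X_{\lambda'}$. Both fields equal $e_1$ on $\{s>1.1\}$, so Lemma A.1(a) applies. A fine subdivision then writes $\Omega_1$ as a composition of base blocks whose partial compositions move points by at most $3/4$.

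Append these blocks to $P^*$, and let $\Omega_P$ be the corresponding word. For $P$ near $P^*$, its partial compositions move points by less than $1$. By equation 3, $\Omega_P$ is the identity on $\{s\le-3\}\cup\{|y|\ge3\}$, and $\Omega_P-\mathrm{id}$ is independent of $s$ on $\{s\ge4\}$. Hence, for all such $P$,

$$(\Omega_P)_*e_1=e_1\quad\text{outside }Z=\{-3\le s\le5,\ |y|\le3\}.\tag{8}$$

*Step 3: define the new presentation.* Put

$$(v_i)_P=\begin{cases}(\Theta_P)_*(\Omega_P)_*e_1&\text{on }\Theta(\widehat Q),\\ u_P&\text{on }U\setminus\Theta(Z).\end{cases}$$

The definitions agree on the overlap by equation 8, and at $P^*$ they give $u+w_i=v_i$. The word chart $\Theta_P\circ\Omega_P$ covers the first set, and restrictions of the old charts cover the second. So this is a presentation of $v_i$.

*Step 4: transport the remaining charts.* Let $j>i$. In frame $i$ we have $\Theta(Z)\subset B(0,8)$ and $\Theta^j(Q)\subset B(a_j,6)$. If $|a_j|\ge14$, these sets are disjoint and we keep $\Theta^j_P$.

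Otherwise $\Theta^j(Q)\subset B(0,20)$. On $B(0,20)$ define

$$\Psi_P=\begin{cases}\Theta_P\circ\Omega_P\circ\Theta_P^{-1}&\text{on }\Theta(\widehat Q),\\ \mathrm{id}&\text{off }\Theta(\{|s|\le21,\ |y|\le3\}).\end{cases}$$

A point $\Theta(s,y)$ of $B(0,20)$ has $|s|<20.2$. So the first formula is defined, and on the overlap $|y|>3$, where both formulas give the identity. At $P^*$, this map sends $\Theta(\widehat Q)\cap B(0,20)$ injectively into $\Theta(\widehat Q)$ and fixes all other points. It is therefore a word chart, and it carries $u_P$ to $(v_i)_P$.

By equation 7, $|\Psi-\mathrm{id}|\le48\gamma$. Replace $\Theta_P^j$ by $\Psi_P\circ\Theta_P^j$. All frames have the same unit of length, and a conjugacy respects constant changes of the time unit. This proves (H$_i$). □

### A.3 Proof of Theorem 4.1

Choose a closed ball $\mathcal B'$ that contains $\mathcal B$ in its interior, lies in the domain of $f$, and contains no further equilibria. Let $p_1,\dots,p_m$ be the equilibria and put $A_i=Df(p_i)$. We first construct some presentable field with the right equilibria, and then deform it to $f$. If $m=0$, take $W=\mathbb R^d$, $v=e_1$, $H=\mathrm{id}$, $D=\mathcal B'$ and $g=f$, and start at Step 3.

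*Step 1: a row of equilibria.* Let $Ax$ be a model field, and take $\xi$ and $\kappa$ as in Lemma A.2. After precomposing with a linear map that fixes $e_1$, we may assume that $\kappa$ preserves orientation and that $D\kappa(0)e_2$ is not parallel to $\xi$. For small $c>0$, the points $\kappa(\pm ce_2)$ then lie off the line $\mathbb R\xi$.

Take a base block in direction $e_1$ with $p=\chi(s)\beta(y)$, where $\chi$ is nondecreasing from $0$ to $1$ and $\beta\ge0$ is a bump function with $\beta(0)=1$. It sends $(4,0)$ to $(5,0)$. Conjugate it by an affine map that sends these two points to $\xi$ and $0$, and sends $\{|y|\le3\}$ to a thin cylinder missing $\kappa(\pm ce_2)$. Call the resulting word $\Sigma_P$.

The family $(\Sigma_P\circ\kappa)^*(Ax)$ is a presentation near the segment $[-ce_2,ce_2]$. It equals $e_1$ near both endpoints for every $P$. At $P^*$, its only zero is $0$, where it is conjugate to $Ax$ by an orientation-preserving map.

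Rescale the $x_2$-axis so that $c=1/2$. Carry out this construction for each $A_i$, and translate the $i$th copy by $ie_2$. Consecutive copies agree near their common endpoint. We obtain a presentable field $v$ on a thin open box $W$, with zeros exactly at $q_i=ie_2$. Between consecutive zeros there is a slab across $W$ on which $v_P=e_1$ for all $P$.

*Step 2: match the equilibria.* We use two classical results.

- A smooth field is smoothly conjugate to its linear part near a nonresonant equilibrium, by a map tangent to the identity (Sternberg, 1958).
- Let $d\ge2$. Two orientation-preserving embeddings of a finite disjoint union of closed $d$-discs into a connected oriented $d$-manifold without boundary differ by a diffeomorphism of that manifold (Palais, 1960; Hirsch, 1976, Chapter 8).

The first gives orientation-preserving germs that send $p_i$ to $q_i$ and carry $f$ to $v$. Embed $\mathcal B'$ in $W$ by an orientation-preserving affine map, and apply the second result to small discs about the $p_i$. This gives an embedding $H:\mathcal B'\to W$ with those germs. On $D=H(\mathcal B')$, the fields $g=H_*f$ and $v$ have the same zeros and agree near them.

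*Step 3: find a homotopy.* Remove from $D$ small open discs about the $q_i$ on whose closures $g=v$. On the remaining set we seek a homotopy from $v$ to $g$ through nonvanishing fields, constant on the boundary spheres of the discs.

For $m=0$ it exists because $D$ is contractible and $\mathbb R^d\setminus\{0\}$ is connected. For $m\ge1$, the remaining set deformation retracts onto the union of these spheres and $m-1$ arcs joining consecutive ones. It suffices to find a homotopy on each arc relative to its endpoints. For $d\ge3$ this exists because $\mathbb R^d\setminus\{0\}$ is simply connected.

For $d=2$, the obstruction on each arc is an integer winding number, which we remove by changing $v$. Take one copy from Step 1 on a thin rectangle, so that it equals $e_1$ near the top and bottom. Its zero has index $\pm1$. Its restrictions to the open left and right halves are therefore nonvanishing presentable fields whose winding numbers from bottom to top differ by one.

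Reflection in the $x_2$-axis, followed by reversal of time, preserves $e_1$ and negates the winding number. Rescaling the axes and time fits such a field into any rectangle, and stacking rectangles adds winding numbers. So every integer is realized by a nonvanishing presentable field that equals $e_1$ near the top and bottom for all $P$.

Insert such a field in the slab between $q_i$ and $q_{i+1}$. The $j$th arc crosses this slab algebraically once if $j=i$, and zero times otherwise. Thus all the obstructions can be cancelled independently, without changing $H$ or the field near its zeros.

*Step 4: follow the homotopy.* Sample the homotopy finely and smooth the intermediate fields. This gives smooth fields $v=g_0,g_1,\dots,g_n=g$ on the interior of $D$. They agree near the $q_i$, have no other zeros, and satisfy $|g_{j+1}-g_j|\le\eta|g_j|$.

Choose open sets $\operatorname{int}D=U_0\Supset U_1\Supset\dots\Supset U_n\supset H(\mathcal B)$. Let $0\le\chi_j\le1$ be smooth, compactly supported in $U_j$, and equal to $1$ on $U_{j+1}$. If $g_j$ is presentable on $U_j$, then Proposition A.3 with $w=\chi_j(g_{j+1}-g_j)$ shows that $g_{j+1}$ is presentable on $U_{j+1}$.

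Hence $g$ is presentable near $H(\mathcal B)$. By Lemma A.1(b), $H$ is the value at $P^*$ of a word chart, after appending further blocks. So $f=H^*g$ is presentable near $\mathcal B$. □

### A.4 Blocks with Closed-Form Inverses

Polynomial splines of high degree generally have no closed-form inverse, so we need a substitute. The notation $u,w,z$ in this subsection is local.

**Lemma A.4.** *Fix a direction and an integer $\nu>k$. For each large $N$ there is a family of blocks $E_\theta$, with $\theta$ in an open subset of $\mathbb R^{O(N^d)}$, that is $C^1$-continuous in $\theta$ and has the following properties.*

*(a) Both $E_\theta$ and $E_\theta^{-1}$ are networks in $(\theta,x)$ of depth $O(1)$ and size $O(N^d)$.*

*(b) For each base block $E$ in this direction, $\inf_\theta\|E_\theta-E\|_{C^k}=O(N^{-(\nu+1-k)})$ as $N\to\infty$.*

*Proof.* A *jet* is a list $c=(c_0,\dots,c_\nu)$ of Taylor coefficients. Let $\iota=(0,1,0,\dots,0)$.

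*Step 1: an invertible map with a given jet.* For $l\ge2$, put $\mu=l-1$ and

$$\beta_l^a(w)=w\left(\frac{2}{\Delta+\sqrt{\Delta^2+4w^{2\mu}}}\right)^{1/\mu},\qquad\Delta=1+aw^\mu-w^{2\mu}.$$

This is elementary in $(a,w)\in\mathbb R^2$. For $w\ne0$, it is the unique $w'$ of the same sign as $w$ with

$$w'^{-\mu}-w'^{\mu}=w^{-\mu}-w^\mu+a.$$

Consequently,

$$(\beta_l^a)^{-1}=\beta_l^{-a},\qquad\frac1{\beta_l^a(w)}=\beta_l^{-a}(1/w),\qquad\beta_l^a(w)=w-\frac a\mu w^l+O(w^{l+1}).\tag{9}$$

Its Taylor coefficients at $0$ are polynomials in $a$. For $c_1>0$ we can therefore solve successively for $a_2,\dots,a_\nu$, as rational functions of $c$, so that

$$J(c;w)=c_0+c_1\,\beta_2^{a_2}\circ\dots\circ\beta_\nu^{a_\nu}(w)$$

has jet $c$ at $0$. Both $J$ and its inverse in $w$ are given by fixed analytic formulas. The jet of a translation produces that translation.

*Step 2: a one-sided correction.* For $c$ near $\iota$ and $\tau$ near $[-1,0]$, we construct an increasing map $S(c;\tau)$ with these properties:

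- it is jointly $C^\nu$, and analytic for $\tau>-1$;
- it has jet $c$ at $\tau=0$;
- it equals $\tau$ if $\tau\le-1$ or $c=\iota$;
- it and its inverse in $\tau$ are networks.

For $\tau>-1$, use the coordinate $w=(1+\tau)^{-\nu}-1$. Put $\beta_0^a(w)=w+a$ and $\beta_1^a(w)=w+aw/(1+w)$. In this coordinate let $S=\beta_0^{a_0}\circ\dots\circ\beta_\nu^{a_\nu}$. The jet equations are again triangular. They determine the $a_l$ as rational functions of $c$ that vanish at $\iota$.

To extend across $\tau=-1$, use $\zeta=1/(1+w)=(1+\tau)^\nu$. In this coordinate each factor, and its inverse, has the form $\zeta\mapsto\zeta\,\Gamma(a,\zeta)$. Here $\Gamma$ is positive and elementary near $\{0\}\times[0,1]$, and $\Gamma(a,0)=1$. Indeed:

- for $l=0$, $\Gamma=1/(1+a\zeta)$;
- for $l=1$, $\Gamma=1/(1+a\zeta(1-\zeta))$, and the inverse has $\Gamma=2\big/\big(1-a\zeta+\sqrt{(1-a\zeta)^2+4a\zeta^2}\big)$;
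- for $l\ge2$, the claim near $\zeta=0$ follows from equation 9 and $1/w=\zeta/(1-\zeta)$.

Each factor therefore extends as

$$1+\tau\ \longmapsto\ (1+\tau)\,\Gamma\big(a,\mathrm{ReLU}(1+\tau)^\nu\big)^{1/\nu}.$$

It differs from the identity by $\mathrm{ReLU}(1+\tau)^{\nu+1}$ times an analytic function, so it is $C^\nu$. Gluing local formulas as in equation 4 gives networks on a compact neighbourhood of $\{\iota\}\times[-1,0]$.

*Step 3: assemble the block.* Let $u$ be the coordinate that the block changes, and let $z$ be the others. Put $h=6/N$ and $u_j=-3+jh$ for $0\le j\le N$. To each knot assign a jet $c^j(z)$ whose entries are tensor-product splines in $z$ of degree $\nu+k$ and mesh $h$. Impose the following affine conditions:

- $c^j(z)=(u_j,1,0,\dots,0)$ if $(u_j,z)$ is within $h$ of $\{s\le-3\}\cup\{|y|\ge3\}$;
- if $u$ is not the coordinate $s$, then $c^j$ is independent of $s$ for $s\ge3$;
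- if $u$ is the coordinate $s$, then $c^N(z)$ is the jet of a translation.

There remain $O(N^d)$ free B-spline coefficients, and these form $\theta$.

Let $J_j(u)=J(c^j(z);u-u_j)$, and let $\rho^j(z)$ be the jet at $0$ of

$$\tau\longmapsto h^{-1}\big(J_j^{-1}\circ J_{j+1}(u_{j+1}+h\tau)-u_{j+1}\big).$$

We allow those $\theta$ for which, for all $j$ and $z$, $c^j_1(z)>0$ and $\rho^j(z)$ lies in a fixed small open neighbourhood of $\iota$. This is an open condition, since only a compact set of $z$ matters. Define the new coordinate by

$$G_\theta(u,z)=J_j\Big(u_{j+1}+h\,S\big(\rho^j(z);(u-u_{j+1})/h\big)\Big),\qquad u_j\le u\le u_{j+1}.$$

Continue $G_\theta-u$ as a constant in $u$ on each side of $[-3,3]$.

The $j$th piece agrees to order $\nu$ with $J_j$ at $u_j$ and with $J_{j+1}$ at $u_{j+1}$, identically in $z$. So $G_\theta$ is $C^k$ and has positive derivative in $u$. The three conditions above give equation 3.

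Each B-spline is a network of bounded size, since it is built from products and linear combinations of truncated powers. Given the jets, each piece and its inverse are also networks of bounded size. To combine the pieces, clamp $u$ to each interval $[u_j,u_{j+1}]$ and sum the increments. To invert, do the same with the intervals $[c_0^j(z),c_0^{j+1}(z)]$. This proves (a).

*Step 4: estimate the error.* Let $G(u,z)$ be the changed coordinate of $E$. Take $c^j$ to be a local spline quasi-interpolant of the jet of $G(\cdot,z)$ at $u_j$. These operators reproduce polynomials of degree $\nu+k$ in each variable, and approximate smooth functions in $C^k$ with error $O(h^{\nu+1})$ (Schumaker, 2007). A base block satisfies equation 3 with a margin, so the three conditions hold for small $h$.

By Taylor's theorem,

$$\partial_u^l\partial_z^\sigma(J_j-G)=O(h^{\nu+1-l}),\qquad l\le\nu,\quad|\sigma|\le k,\quad|u-u_j|\le h.$$

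The same bounds hold for $J_{j+1}-J_j$ on the $j$th cell. They also hold for $J_j^{-1}\circ J_{j+1}-\mathrm{id}$, which is $J_{j+1}-J_j$ times a smooth function of the jets, the knots and $u$. After rescaling, $\|\rho^j-\iota\|_{C^k}=O(h^\nu)$. In particular, this $\theta$ is allowed for large $N$.

Since $S$ is $C^{k+1}$ and $S(\iota;\tau)=\tau$, the function $S(\rho^j(z);\tau)-\tau$ is $O(h^\nu)$ in $C^k$. Returning to the variable $u$, both $G_\theta-J_j$ and $J_j-G$ are $O(h^{\nu+1-k})$ in $C^k$ on each cell. Outside $[-3,3]$ the difference $G_\theta-G$ is constant in $u$ on each side. This proves (b). □

### A.5 Proofs of the Approximation Results

*Proof of Theorem 4.2.* Put $k=r+1$, and choose $\nu>k$ with $d/(\nu-r)\le\alpha$. Take the presentation $f_P$ from Theorem 4.1, and take $t_0$, $\mathcal U$ and $F_P$ from Section 3.3. None of these depends on $\varepsilon$.

In equation 4, replace every block and inverse block by its network from Lemma A.4. Restrict $\theta$ to the open set on which $P(\theta)\in\mathcal U$. The resulting network has depth $O(1)$ and size $O(N^d)$, and it is the exact flow of $f_\theta=f_{P(\theta)}$. This proves (a).

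The base blocks are smooth. The chain rule and the mean value theorem therefore bound the $C^k$ change of any fixed word, on compact subsets of its domain, by $O(\|P-P^*\|_{C^k})$ when that norm is small. For inverses, use

$$E^{-1}-(E^*)^{-1}=\big((E^*)^{-1}\circ E^*-(E^*)^{-1}\circ E\big)\circ E^{-1}.$$

Since $f_P=(\Theta_P)_*\ell$ in finitely many charts covering $\mathcal B$,

$$\|f_P-f\|_{C^r(\mathcal B)}=O(\|P-P^*\|_{C^{r+1}}).$$

By Lemma A.4(b), this is $O(N^{-(\nu-r)})$ for a suitable $\theta$, and $P(\theta)\in\mathcal U$ for large $N$. Taking $N$ of order $\varepsilon^{-1/(\nu-r)}$ proves (b) and the size bound. □

*Proof of Corollary 4.3.* Mollify $f$, and subtract a small regular value, which exists by Sard's theorem. The field now has finitely many zeros $p_i$ in $\mathcal B$, all nondegenerate.

Add $\sum_i\chi_i(x)M_i(x-p_i)$, where $\chi_i$ is a bump function of small support that equals $1$ near $p_i$. For small matrices $M_i$, this creates no new zeros. First choose the $M_i$ so that the eigenvalues at $p_i$ are distinct. Then replace $M_i$ by $M_i+cI$. Each of the countably many resonance relations holds for at most one $c$, because $\sum_jm_j\ne1$. So an arbitrarily small $c$ makes all the zeros nonresonant, and Theorem 4.2 applies. □

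*Proof of Proposition 4.4.* Let $U$ be the domain of the presentation of $f$, and fix a cutoff $\chi$ that is compactly supported in $U$ and equals $1$ near $\mathcal B$. All the fields $w=\chi(\tilde f-f)$ are supported in one compact set $K\subset U\cap\{f\ne0\}$. Run the proof of Proposition A.3 with $v=f$, this $K$ and $w=0$, inserting $d$ identity blocks at each stage. Build the networks from this enlarged presentation.

Now let $w$ be $C^1$-small. We choose the new blocks stage by stage. Suppose those before stage $i$ are base blocks close to the identity that produce $v_{i-1}$. Then the chart $\Theta_P^i$ is smooth and $C^1$-close to its value at $P^*$ on compact sets. On $\{|s|\le3,\ |y|\le3\}$, the map $\Omega_1$ built from this chart is

$$(s,y)\longmapsto(\Theta^i_P)^{-1}\circ\varphi^{v_i}_{s+2}\circ\Theta^i_P(-2,y).$$

It tends to the identity in $C^1$ as $w\to0$ in $C^1$. Lemma A.1(a) factors it into $d$ base blocks close to the identity, and with these blocks stage $i$ produces $v_i$.

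We obtain a tuple $\tilde P\in\mathcal U$ of base blocks with $f_{\tilde P}=\tilde f$ on $\mathcal B$. The families in Lemma A.4 do not depend on the block being approximated. So the estimate in the proof of Theorem 4.2 applies with $\tilde P$ in place of $P^*$. □

### A.6 Proof of Theorem 4.5

(a) The map $F$ is $\Lambda$-Lipschitz for some $\Lambda$, and it is affine on each of finitely many, say $M$, convex polyhedra. Let $c$ be the smallest nonzero value of $|\partial_tF|$ among these affine pieces. If there is none, the claim is immediate.

The set of interior points fixed for all $t$ is closed in the interior of $\mathcal B$. We show that it is open. Let $x_0$ belong to it, and let $x$ be close to $x_0$. The curve $F(\cdot,x)$ stays within $\Lambda|x-x_0|$ of $x_0$, and hence in $\mathcal B$. It is affine on some interval $[t_1,t_2]\subset[0,t_0]$ of length at least $t_0/M$. If $2\Lambda|x-x_0|<ct_0/M$, it must be constant there.

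Applying $F(-t_1,\cdot)$ gives $F(t,x)=x$ for $0\le t\le t_2-t_1$. Equation 2 extends this to all $|t|\le t_0$. So the set is open, and connectedness and continuity finish the proof.

(b) The map $F$ is real-analytic on $\mathbb R\times\mathbb R^d$. The identities in equation 2 hold on nonempty open sets, so they hold everywhere and $F$ is a global flow.

The listed activations, together with sine and cosine on bounded intervals, are definable in the Pfaffian closure of $\mathbb R_{\rm an}$. This structure is o-minimal (Speissegger, 1999). By the angle-addition formulas, the sets

$$Y_n=\{(\tau,x)\in[0,1]\times\mathbb R^d:\ F(n+\tau,x)=x\}$$

belong to a single definable family, with parameters $(n,\sin\omega n,\cos\omega n)$. The members of a definable family in an o-minimal structure have a uniformly bounded number of connected components (van den Dries, 1998). Call this bound $C$.

Let $\mathcal O$ be a hyperbolic periodic orbit of least period $n+\tau$. The corresponding fixed point of the return map is isolated, so $\{\tau\}\times\mathcal O$ is a connected component of $Y_n$. Hence at most $C(T+1)$ such orbits have period at most $T$.

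Finally, a transverse homoclinic orbit to a hyperbolic periodic orbit persists under $C^1$-small perturbations. By the Smale–Birkhoff theorem, it forces exponentially many hyperbolic periodic orbits of period at most $T$ (Katok & Hasselblatt, 1995). So $\partial_tF(0,\cdot)$ lies outside a fixed $C^1(\mathcal B)$-neighbourhood of $f$. □
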